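# Summing over character classes in the decoding of neural network outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies the total probability that the output of a neural network trained by Connectionist Temporal Classification (CTC) matches a regular expression. Because CTC merges repeated labels, the forward algorithm stores one number for every character that an arc of the automaton can read. We show that the size of a character class need not enter this count. For any unambiguous automaton, any network output with $T$ positions and any error $\varepsilon$, it suffices to store $(1+o(1))L/\ln L$ numbers per class arc, where $L=\ln(T/\varepsilon)$. The work per arc and position is of the same order. The algorithm is deterministic, needs no assumption on the network, and also yields the gradient. We prove that its memory is optimal for one-pass decoders, including the leading constant.

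## 1 Introduction

A network trained by CTC [7] outputs a distribution over labels at each position. These distributions define a random text, and many tasks ask whether this text has a certain form. Keyword spotting asks whether it contains a given word, form reading asks whether it is a number of admissible length, and training with incomplete transcripts asks whether it agrees with the known parts. Each task needs the probability of a regular expression with character classes such as `[0-9]` or the wildcard `.`.

Strauß, Leifert, Grüning and Labahn [11] introduced a decoder for such expressions. It keeps two prefixes and examines three labels per arc, however large the class is. Under two conditions on the network output, it finds the most likely feasible *path*. They close with the observation that their speed-up does not extend to the *sum* over paths, where no path can be skipped, and that accelerating this sum looks hard. We ask what replaces their constants: **how many numbers does a character class cost if the total probability is wanted?**

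To our knowledge, the best deterministic bound so far is the size of the class. Liu and Li [9], for example, evaluate deterministic automata on CTC outputs with $O(|\Sigma|)$ operations and numbers per state and position. They save time by deleting positions, with a certified error. Yang et al. [12] pool all labels that do not occur in the transcripts. This is exact because no feasible path uses the pooled label, so it does not apply to wildcards. Their alphabets range up to 180,000 labels.

Other authors avoid the cost by changing the model. Star Temporal Classification [10] replaces a wildcard by one token carrying the summed probability, but it no longer merges repeated labels. Laptev et al. [8] obtain smaller graphs by modifying the CTC topology.

In contrast, we keep the CTC model and prescribe the error. The answer is $(1+o(1))L/\ln L$ numbers. For $T=1000$ and $\varepsilon=10^{-9}$, our explicit bound is 39 numbers per arc for a class of any size. Keeping only the most likely labels can require $1/(4\varepsilon)$ of them.

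Two ingredients are classical. The expansion in Section 4.2 is a matrix form of the inclusion–exclusion for words without equal neighbours [5, 6]. The lower bound uses Borsuk's antipodal theorem as in the theory of nonlinear widths [4]. The general problem of shrinking a weighted automaton within a given error is treated in [1]. What we add is a truncation of the expansion whose error is independent of the alphabet, and matrices showing that nothing smaller works.

Section 2 fixes the notation, and Section 3 describes automata by matrices. Section 4 derives the algorithm, and Section 5 shows that its memory is optimal. The proofs of the theorems are in the appendix.

## 2 Paths and probabilities

We follow the notation of [11]. Let $\Sigma$ be the alphabet, $|\Sigma|\ge2$, and let $\Sigma'=\Sigma\cup\{\star\}$, where $\star$ is the blank or *not a character* (NaC). Elements of $\Sigma$ are *characters* and elements of $\Sigma'$ are *labels*. The network output is a matrix $\mathbf Y=(y_{t,a})$ with $T$ rows, each a probability distribution on $\Sigma'$.

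The map $\mathcal F$ turns a *path* $\pi\in(\Sigma')^T$ into a word by merging consecutive identical labels and then deleting the NaCs. For a regular expression $\mathbf r$ with language $\mathcal L(\mathbf r)$, we want
$$
P=\sum_{\pi:\ \mathcal F(\pi)\in\mathcal L(\mathbf r)}\ \prod_{t=1}^T y_{t,\pi_t}.
$$

The *window* $(s,t]$ consists of the positions $s+1,\dots,t$. The *weight* of a character on this window is
$$
w_a(s,t)=\prod_{u=s+1}^t y_{u,a}.
$$
For an error bound $0<\varepsilon<1/16$ we write
$$
L=\ln(T/\varepsilon),\qquad \lambda=L/\ln L .
$$
Terms $o(1)$ refer to $L\to\infty$. We count arithmetic operations and comparisons. Rounding is treated in Remark 8.

## 3 Regular expressions and transition matrices

Let $N=(Q,\Sigma,\delta,q_0,F)$ be an automaton for $\mathbf r$ without empty transitions. As noted in [11], summation requires that no word is counted twice. We therefore assume that $N$ is *unambiguous*, i.e. every word has at most one accepting run. Deterministic automata have this property.

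For $a\in\Sigma$, let $M_a$ be the matrix with entry $1$ at $(q,q')$ if $q\in\delta(q',a)$, and $0$ otherwise. For a word $\mathbf z=z_1\cdots z_n$, put $M_{\mathbf z}=M_{z_n}\cdots M_{z_1}$. Let $e$ and $f$ be the indicator vectors of $q_0$ and $F$. Then $f^\top M_{\mathbf z}e$ is $1$ for $\mathbf z\in\mathcal L(\mathbf r)$ and $0$ otherwise.

**Definition 1 (block, arc, slot).** Characters with the same matrix form a *block* $B$, and $M_B$ denotes their matrix. An *arc* is a nonzero entry of some $M_B$. A *slot* is a pair $(B,q)$ such that an arc of $B$ enters $q$. Let $m$ be the number of states plus the number of arcs.

There are at most as many slots as arcs. Overlapping classes are split into blocks before counting, but the sizes of the blocks do not affect $m$. For example, `[0-9]{3,5}` has six states and five arcs, and so does `.{3,5}` over any alphabet.

## 4 Efficient summation over feasible paths

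### 4.1 Forward algorithm and label pruning

Let $\beta_t$ be the sum of the vectors $M_{\mathcal F(\pi)}e$ over all paths $\pi$ of length $t$, weighted by their probabilities. Let $\alpha_{t,a}$ be the part of this sum with $\pi_t=a$. Thus
$$
\beta_t=\sum_{a\in\Sigma'}\alpha_{t,a},\qquad P=f^\top\beta_T .
$$
Put $M_\star=I$, $\alpha_{0,\star}=e$, and $\alpha_{0,a}=0$ for $a\in\Sigma$. A label either continues the previous one or is appended to a different one, so
$$
\alpha_{t,a}=y_{t,a}\Big(\alpha_{t-1,a}+M_a\sum_{b\ne a}\alpha_{t-1,b}\Big).\tag{1}
$$
This is the forward algorithm. It stores $|B|$ numbers in the slot $(B,q)$. The obvious ways of pruning it converge slowly.

**Example 2.** Take $T=2$ and $2k$ characters, each with probability $1/(2k)$ at both positions. The expression `.` has $P=1/(2k)$. Suppose we keep $k$ characters. If the others are discarded, or treated as never repeating, we obtain $1/(4k)$. If they are merged into one label, we obtain $1/(4k)+1/4$. In each case, error $\varepsilon$ requires $k\ge1/(4\varepsilon)$.

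### 4.2 Window-Decoder

With $D_a=I-M_a$, equation (1) becomes
$$
\alpha_{t,a}=y_{t,a}(M_a\beta_{t-1}+D_a\alpha_{t-1,a}).
$$
Repeated substitution gives, for $a\in\Sigma$,
$$
\alpha_{t,a}=\sum_{s=0}^{t-1}w_a(s,t)\,D_a^{\,t-s-1}M_a\beta_s.\tag{2}
$$
Within a block, only the scalar $w_a(s,t)$ depends on the character. Hence a block $B$ enters $\beta_t$ only through the numbers $\sum_{a\in B}w_a(s,t)$, which all its arcs share.

**Example 3.** For the expression `..` and $T=2$, equation (2) yields
$$
P=\Big(\sum_{a\in\Sigma} y_{1,a}\Big)\Big(\sum_{a\in\Sigma} y_{2,a}\Big)-\sum_{a\in\Sigma} y_{1,a}y_{2,a}.
$$
The second term removes the paths that collapse to a single character.

Equation (2) is exact and needs at most $T$ numbers per slot. We cannot simply cut off its long windows: a single character may have weight close to $1$ on a long window, and the powers of $D_a$ may grow exponentially. However, only few characters can have a large weight on the same window.

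**Definition 4 (light window).** Fix an integer $d\ge2$ and $0<\eta<1$. A window $(s,t]$ of length $j$ with $2\le j\le d$ is *light* for $a\in\Sigma$ if $w_a(s,t)<\eta^{j/(j-1)}$. Let $\sigma_a(t)$ be the smallest $s\ge0$ such that $(s,t]$ contains no window that is light for $a$.

**Remark 5.** Consider a window of length $j$, $2\le j\le d$. The inequality of arithmetic and geometric means gives
$$
\sum_{a\in\Sigma} w_a(s,t)^{1/j}\le\frac1j\sum_{u=s+1}^t\sum_{a\in\Sigma} y_{u,a}\le1 .
$$
If the window is light for $a$, then $w_a\le\eta\,w_a^{1/j}$. Otherwise $w_a^{1/j}\ge\eta^{1/(j-1)}$. Therefore:

1. the characters for which the window is light have total weight at most $\eta$;
2. there are at most $\eta^{-1/(j-1)}$ other characters.

We now omit from (2) every term whose window contains a light window. Starting from the same initial values, define
$$
\tilde\alpha_{t,a}=\sum_{s=\sigma_a(t)}^{t-1}w_a(s,t)\,D_a^{\,t-s-1}M_a\tilde\beta_s\qquad(a\in\Sigma),\tag{3}
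$$
$$
\tilde\alpha_{t,\star}=y_{t,\star}\tilde\beta_{t-1},\qquad
\tilde\beta_t=\sum_{a\in\Sigma'}\tilde\alpha_{t,a},\qquad
\tilde P=f^\top\tilde\beta_T .
$$
Individual omitted terms can be large. The next theorem shows that their combined effect is small.

**Theorem 6.** If $Td\,4^d\eta\le1$, then for every $\mathbf Y$ and every unambiguous automaton
$$
|P-\tilde P|\le Td\,4^d\eta .
$$
For a deterministic automaton, the same bound holds for $\|\beta_T-\tilde\beta_T\|_1$.

The proof in the appendix uses only part 1 of Remark 5. We may therefore declare fewer windows light. In particular, small blocks may be handled by the exact recursion (1).

#### Speed-up

We split (3) according to the length $j=t-s$ of the window. All terms with $j<d$ from a block $B$ are multiples of the vectors
$$
v_{B,j}=D_B^{\,j-1}M_B\tilde\beta_{t-j}.
$$
The terms with $j\ge d$ are collected in one vector $\tau_a$, the *tail* of $a$. A tail is present only if $(t-d,t]$ contains no light window of $a$. By Remark 5, at most
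$$
K=\lfloor\eta^{-1/(d-1)}\rfloor
$$
tails are present at any position. Algorithm 1 maintains these vectors and the counters $\ell_a=\min\{d,t-\sigma_a(t)\}$.

```
Algorithm 1: Window-Decoder
input : network output Y, automaton N, parameters d and η
output: approximation of P

β ← e;  all v[B,j] ← 0;  all ℓ[a] ← 0        (absent tails count as 0)
for t ← 1 to T
    for each block B
        for j ← d down to 2:  v[B,j] ← D_B v[B,j−1]
        v[B,1] ← M_B β;  all W[B,j] ← 0
    for each character a, with block B
        compute w_a(t−j,t) for j = 1,…,min(d, ℓ[a]+1),
            stopping at the first light window
        ℓ[a] ← the last such j whose window is not light
        for j ← 1 to min(ℓ[a], d−1):  W[B,j] ← W[B,j] + w_a(t−j,t)
        if ℓ[a] = d then τ[a] ← y[t,a] D_B τ[a] + w_a(t−d,t) v[B,d]
        else delete τ[a]
    β ← y[t,⋆] β + Σ_B Σ_{j<d} W[B,j] v[B,j] + Σ_a τ[a]
return fᵀβ
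```

Increasing $d$ lengthens the list of vectors $v_{B,j}$ and reduces the number of tails. Balancing the two gives the main result.

**Theorem 7.** Choose
$$
d=1+\Big\lceil\frac{L}{\ln L-2\ln\ln L}\Big\rceil,\qquad \eta=\frac{\varepsilon}{Td\,4^d}.
$$
Then Algorithm 1 returns $P$ with error at most $\varepsilon$. Besides $\tilde\beta_t$, the counters and the last $d$ rows of $\mathbf Y$, it carries at most
$$
d-1+K=(1+o(1))\lambda
$$
numbers per slot from one position to the next. The number of operations per position is
$$
O\Big(m\lambda+|\Sigma|\Big(1+\frac{L}{\ln|\Sigma|}\Big)\Big).
$$

If $T/\varepsilon$ is polynomial in $|\Sigma|$, the total time is $O(T|\Sigma|+Tm\ln|\Sigma|/\ln\ln|\Sigma|)$. The first term is the cost of reading $\mathbf Y$. With wildcards on all arcs, the forward algorithm takes $\Theta(Tm|\Sigma|)$.

Theorem 6 allows any $d$, so for concrete values one can minimize $d-1+K$ directly. Table 1 gives examples.

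*Table 1: Guaranteed sizes for $T=1000$ and $\eta=\varepsilon/(Td\,4^d)$, valid for every alphabet and network output.*

| $\varepsilon$ | $d$ | $K$ | numbers per slot |
|---|---|---|---|
| $10^{-3}$ | 14 | 15 | 28 |
| $10^{-9}$ | 21 | 19 | 39 |
| $10^{-30}$ | 45 | 25 | 69 |

**Remark 8 (rounding).** Let $N$ be deterministic. Suppose each new value of $\tilde\beta$ or of a tail differs by at most $\theta$, in the $\ell_1$ norm, from what exact arithmetic would produce from the previously computed $\tilde\beta_s$ and tails. The appendix shows that the bound of Theorem 6 then becomes $T(d\,4^d\eta+2^{d+1}K\theta)$, provided this is at most $1$. Each $v_{B,j}$ arises from some $\tilde\beta_s$ in at most $d$ steps of norm at most $2$. Thus the subtractions amplify rounding errors by $2^{O(d)}$, rather than exponentially in $T$.

**Remark 9 (relative error).** Let $P>0$ and $0<\kappa<1/16$. Run the algorithm with $\varepsilon_i=T(\kappa/T)^{2^i}$ for $i=0,1,\dots$ until $\tilde P\ge2\varepsilon_i/\kappa$. Then $P\ge\varepsilon_i/\kappa$, so the relative error is at most $\kappa$. The test succeeds once $\varepsilon_i\le\kappa P/3$. Hence the last round has $L=O(\ln(T/(\kappa P)))$.

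#### Gradients

Training needs the quantities $y_{t,a}\,\partial P/\partial y_{t,a}$, the probabilities that the path is feasible and reads $a$ at position $t$. Once the light windows are fixed, Algorithm 1 evaluates a polynomial in $\mathbf Y$. Reverse-mode differentiation gives all its partial derivatives with a constant multiple of the operations [2]. These derivatives are accurate as well.

**Theorem 10.** With the parameters of Theorem 7 and the light windows held fixed, every position $t$ satisfies
$$
\sum_{a\in\Sigma'}y_{t,a}\Big|\frac{\partial P}{\partial y_{t,a}}-\frac{\partial\tilde P}{\partial y_{t,a}}\Big|\le2\varepsilon .
$$

#### Keywords and incomplete transcripts

The literals of a word $z_1\cdots z_n$ split each wildcard into up to $n+1$ blocks, so $m$ may be of order $n^2$. For the two main applications this can be avoided.

Write $M_a=M+E_a$, where $M$ is the matrix of a character not occurring in the word. The vectors belonging to $a$ are $v_j+\Delta_{a,j}$, where the $v_j$ belong to $M$ and the corrections are updated from the old values by
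$$
\Delta_{a,1}\leftarrow E_a\tilde\beta,\qquad
\Delta_{a,j}\leftarrow D_a\Delta_{a,j-1}-E_av_{j-1}.
$$
The corrections are supported on any set $Q_a$ that contains the nonzero rows of $E_a$ and is closed under reading $a$. Number the states $0,\dots,n$ by the length matched so far, with $n$ absorbing.

- For the string-matching automaton of a keyword, take $Q_a=\{0\}\cup\{i:z_i=a\}$. At most $2n$ transitions lead from a state below $n$ to a nonzero state [3].
- For the subsequence automaton of an incomplete transcript, as in [10], take $Q_a=\{i-1,i:z_i=a\}$. Only $n$ transitions are not loops.

In both cases, the sets $Q_a$ and the matrices $E_a$ of the occurring characters have total size $O(n)$. Each tail costs $O(n)$ operations. The same $\tilde P$ is therefore computed with $O(n\lambda)$ in place of $O(m\lambda)$.

## 5 Optimality

We now show that the memory cannot be reduced, even with unlimited preprocessing of the class. Let $C$ be a class, let $\Sigma=C\cup\{o,x_1,x_1',\dots,x_k,x_k'\}$ with all listed characters outside $C$, and consider
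$$
\mathbf r_k=\Sigma^*\,(x_1Cx_1'\mid\dots\mid x_kCx_k')\,\Sigma^* .
$$

**Definition 11 (one-pass decoder).** A *one-pass decoder with $h$ numbers* starts from a vector $\mu_0\in\mathbb R^h$, computes $\mu_t=\varphi_t(\mu_{t-1},y_{t,\cdot})\in\mathbb R^h$ with continuous maps $\varphi_t$, and returns $\psi(\mu_T)$. The vector $\mu_0$ and the maps $\varphi_t,\psi$ may depend arbitrarily on the complete columns of $\mathbf Y$ that belong to $C$.

**Theorem 12.** Let $|C|\ge n\ge1$. Suppose a one-pass decoder with $h$ numbers computes the probability of $\mathbf r_k$ with error at most $\varepsilon$ for all outputs with $T$ positions.

1. If $T=2n+1$ and $8k\varepsilon(2n+1)^{n+2}<1$, then $h\ge kn$.
2. If $k=1$, $T\ge2n+1$ and $24(2n+1)(32n^2)^n\le T/\varepsilon$, then $h\ge n$.

To compare this with Theorem 7, take the deterministic automaton for $\mathbf r_k$ with a start state, an absorbing final state, and states for "just read $x_\nu$" and "just read $x_\nu C$". The block $C$ has $k+2$ slots. The remaining characters have $O(k)$ slots and are handled by (1). Once the columns of $C$ are fixed, all updates are polynomial. So the Window-Decoder is a one-pass decoder with
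$$
(1+o(1))(k+2)\lambda+O(k)
$$
numbers. For fixed $k$ and $\varepsilon\to0$, part 1 allows $n=(1-o(1))\lambda$ and so demands $(1-o(1))k\lambda$ numbers. Since $k$ is arbitrary, **the leading constant 1 in Theorem 7 is optimal**.

Part 2 shows that the dependence on $T$ is necessary even for a fixed error such as $0.05$. Together with Theorem 7 and the exact formula (2), it gives the worst-case memory per slot as $\Theta(\min\{T,\lambda\})$.

**Remark 13.** Discontinuous updates do not help at finite precision. The appendix shows that, for fixed $k$ and $\varepsilon\to0$, a decoder with arbitrary updates needs $\Omega(k\lambda L)$ bits. All lower bounds also hold if $\mathbf Y$ must be strictly positive, as in [11].

## 6 Conclusion

We determined how much memory a character class costs when all feasible CTC paths are summed. The constant that suffices in [11] for the best path, under conditions on the network, is replaced by $(1+o(1))L/\ln L$ without such conditions. Short windows are summed once for the whole class, and only the few characters with a large weight on a long window are followed individually. This also permits training with wildcards under the original merging rule.

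The results have limits. The automaton must be unambiguous, and its size is counted after splitting classes into blocks. The lower bound concerns the memory of one-pass decoders, not running time. We report no experiments. Finally, the algorithm subtracts, so it does not run directly in the log semiring. Whether the same bound can be reached with nonnegative weights is open.

## Appendix

**Proof of Theorem 6.** We use only the following facts: the entries of $\mathbf Y$ are nonnegative, its rows sum to at most $1$, light windows have length between $2$ and $d$, and part 1 of Remark 5 holds.

All vectors that occur lie in the span of the vectors $M_{\mathbf z}e$. On this span define the seminorm
$$
\|v\|=\sup_{\mathbf z\in\Sigma^*}|f^\top M_{\mathbf z}v| .
$$
It is finite by unambiguity, and it satisfies
$$
\|e\|\le1,\qquad\|M_av\|\le\|v\|,\qquad\|D_av\|\le2\|v\|,\qquad|f^\top v|\le\|v\| .
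$$
For a deterministic automaton, the $\ell_1$ norm has the same four properties and may be used instead.

For any vectors $(g_a)_{a\in\Sigma'}$,
$$
\sum_a\Big\|y_{t,a}\Big(g_a+M_a\sum_{b\ne a}g_b\Big)\Big\|
\le\sum_ay_{t,a}\sum_b\|g_b\|\le\sum_b\|g_b\|.\tag{4}
$$
In particular, $\sum_a\|\alpha_{t,a}\|\le1$ for all $t$. Define the residual
$$
\rho_{t,a}=y_{t,a}(M_a\tilde\beta_{t-1}+D_a\tilde\alpha_{t-1,a})-\tilde\alpha_{t,a}.
$$
Then $\rho_{t,\star}=0$, and for $a\in\Sigma$ equation (3) gives
$$
\rho_{t,a}=\sum_{s=\sigma_a(t-1)}^{\sigma_a(t)-1}w_a(s,t)\,D_a^{\,t-s-1}M_a\tilde\beta_s.\tag{5}
$$
Put $R_t=\sum_{a\in\Sigma'}\|\alpha_{t,a}-\tilde\alpha_{t,a}\|$. Applying (4) to the differences yields
$$
R_t\le R_{t-1}+\sum_a\|\rho_{t,a}\|.\tag{6}
$$

We show $R_t\le td\,4^d\eta$ by induction, starting from $R_0=0$. For $s<t$ the hypothesis gives $R_s\le1$. Hence $\|\tilde\beta_s\|\le2$ and $\|\tilde\alpha_{s,a}\|\le2$.

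Fix a character $a$ and omit it from $\sigma,w,M,D$. The function $\sigma$ is nondecreasing, and (5) is empty unless $\sigma(t)>\sigma(t-1)$. In that case put $u=\sigma(t)-1$. The window $(u,t]$ contains a light window, whereas $(u+1,t]$ and $(u,t-1]$ do not. So $(u,t]$ itself is light, and $2\le t-u\le d$. This shows in particular that, at every position,
$$
\sigma(t)>\sigma(t-1)\ \Longrightarrow\ \sigma(t)\ge t-d+1.\tag{7}
$$
Factoring the light window out of (5) gives
$$
\rho_{t,a}=w(u,t)\,D^{\,t-u-1}(M\tilde\beta_u+D\gamma),\qquad
\gamma=\sum_{s=\sigma(t-1)}^{u-1}w(s,u)\,D^{\,u-s-1}M\tilde\beta_s .
$$
We distinguish two cases.

**1:** $\sigma(t-1)=\sigma(u)$. Then $\gamma=\tilde\alpha_{u,a}$, so $\|\gamma\|\le2\le2^{d-1}$, however many terms the sum has.

**2:** $\sigma(t-1)>\sigma(u)$. Then $\sigma$ increased at some position $u'$ with $u<u'<t$. By (7), $\sigma(t-1)\ge u-d+2$. Thus $\gamma$ has at most $d-2$ terms, and $\|\gamma\|\le2\sum_{i=0}^{d-3}2^i\le2^{d-1}$.

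In both cases
$$
\|\rho_{t,a}\|\le w_a(u,t)\,2^{d-1}(2+2^d)\le4^d\,w_a(u,t).
$$
There are at most $d-1$ possible values of $u$. For each, the characters for which $(u,t]$ is light have total weight at most $\eta$. Hence $\sum_a\|\rho_{t,a}\|\le d\,4^d\eta$, and (6) completes the induction. Finally, $|P-\tilde P|\le\|\beta_T-\tilde\beta_T\|\le R_T$. ∎

**Proof of Remark 8.** Repeat the preceding proof with the $\ell_1$ norm and the computed $\tilde\beta_s$. Add the error of $\tilde\beta_t$ to $\tilde\alpha_{t,\star}$, and add the accumulated error of the tail $\tau_a$ to $\tilde\alpha_{t,a}$. Here the error of $\tilde\beta_t$ is measured after the tails have been updated. The errors made at position $t$ add at most $(K+1)\theta$ to the residuals.

In addition, at most $K$ tails are deleted at $t$, together with their accumulated errors. For such a tail, $\sigma_a$ increases at $t$; let $u$ be as above. In Case 1, the errors made up to position $u$ are contained in $\tilde\alpha_{u,a}$ and are already covered. In Case 2, they were deleted by position $u'$. The errors made after $u$ contribute at most $(2+\dots+2^{d-1})\theta\le2^d\theta$. The additional residual per position is thus at most $(1+K+2^dK)\theta\le2^{d+1}K\theta$. ∎

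**Proof of Theorem 7.** *Correctness.* The window $(t-j,t]$ contains no light window of $a$ exactly if $(t-j,t-1]$ contains none and no window $(t-i,t]$ with $i\le j$ is light. So $\ell_a$ is updated correctly, and $\sum_{j<d}W_{B,j}v_{B,j}$ is the sum of the terms of (3) with $a\in B$ and $t-s<d$.

If $\ell_a<d$, there are no further terms for $a$. If $\ell_a=d$, then $\sigma_a(t)=\sigma_a(t-1)$ by (7). Multiplying the old tail by $y_{t,a}D_B$ then gives the terms with $s<t-d$, and the algorithm adds the term with $s=t-d$. Hence it returns $\tilde P$, and Theorem 6 bounds the error by $\varepsilon$.

*Memory.* The range of $M_B$ is supported on the slots of $B$, and $D_B$ preserves this support. So the vectors $v_{B,j}$ and the tails of $B$ are supported there. Only $v_{B,1},\dots,v_{B,d-1}$ and the tails are needed at the next position. We have $d=(1+o(1))\lambda$ and
$$
K\le(d\,4^d)^{1/(d-1)}\exp\Big(\frac{L}{d-1}\Big)\le\frac{32L}{(\ln L)^2}=o(\lambda).
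$$

*Time.* A multiplication by $M_B$ or $D_B$ costs a constant per arc of $B$. All vector operations at one position therefore cost $O((d+K)m)=O(m\lambda)$.

For each character, the scan examines the window of length one, at most one light window, and otherwise only windows that are not light. By Remark 5, the total number of examined windows is at most
$$
2|\Sigma|+\sum_{j=2}^d\min\{|\Sigma|,\eta^{-1/(j-1)}\}.
$$
Let $H=\ln(1/\eta)=O(L)$. Terms with $j-1\ge2H/\ln|\Sigma|$ are at most $\sqrt{|\Sigma|}$. The whole expression is thus at most
$$
2|\Sigma|+\frac{2H|\Sigma|}{\ln|\Sigma|}+d\sqrt{|\Sigma|}.
$$
Since $d=O(L)$ and $\sqrt{|\Sigma|}=O(|\Sigma|/\ln|\Sigma|)$, the claim follows. ∎

**Proof of Theorem 10.** Fix the light windows. By induction on (3), every monomial of $\tilde P$ contains exactly one variable from each row of $\mathbf Y$, to the first power. The same holds for $P$. Hence, for $A\subseteq\Sigma'$,
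$$
\sum_{a\in A}y_{t,a}\frac{\partial(P-\tilde P)}{\partial y_{t,a}}
$$
is the value of $P-\tilde P$ on the matrix obtained by setting $y_{t,a}=0$ for $a\notin A$. This change only decreases weights and row sums. The proof of Theorem 6 therefore applies with the same windows declared light, and the value is at most $\varepsilon$ in modulus. Apply this once to the labels with a positive summand and once to those with a negative summand. ∎

**Proof of Theorem 12.** We use the Borsuk–Ulam theorem in the following form: a continuous map from the boundary of an $n$-dimensional cube to $\mathbb R^h$, $h<n$, takes the same value at two points that are opposite with respect to the centre.

Choose distinct $a_1,\dots,a_n\in C$ and build a matrix with $2n+1$ rows as follows.

- The character $a_j$ has probability $1/(2n)$ at the positions $j+1,\dots,j+n$.
- At each position $s\le n$, the character $x_\nu$ has probability $\xi_{\nu,s}\in[0,1/(2k)]$.
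- For one pair $(\nu,i)$ with $1\le i\le n$, called the *test*, the character $x_\nu'$ has probability $\zeta\le1/2$ at position $n+i+1$.
- The character $o$ fills each row up to $1$. All other entries, including those of the NaC, are zero.

The columns of $C$ are the same for all these matrices, and the first $n$ rows do not depend on the test.

A path of positive probability is feasible exactly if it reads $x_\nu$ at some position $s\le n$, one character $a_j$ throughout $(s,n+i]$, and then $x_\nu'$. This requires $i\le j\le s$. Different pairs $(s,j)$ give disjoint events. Thus
$$
P=\zeta\,(2n)^{-n}G_{\nu,i}(\xi),\qquad
G_{\nu,i}(\xi)=\sum_{s=i}^n(s-i+1)(2n)^{s-i}\xi_{\nu,s}.\tag{8}
$$

**1:** Take $\zeta=1/2$. With $G_{\nu,n+1}=G_{\nu,n+2}=0$, a comparison of coefficients shows
$$
\xi_{\nu,i}=G_{\nu,i}-2(2n)\,G_{\nu,i+1}+(2n)^2G_{\nu,i+2}.
$$
Suppose $\xi$ and $\xi'$ lead to the same memory $\mu_n$. The decoder then gives the same answer for both under every test, so the true probabilities differ by at most $2\varepsilon$. By (8), each $G_{\nu,i}$ differs by at most $4\varepsilon(2n)^n$. Therefore
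$$
\|\xi-\xi'\|_\infty\le4\varepsilon(2n)^n(2n+1)^2\le4\varepsilon(2n+1)^{n+2}.\tag{9}
$$
If $h<kn$, two opposite boundary points of the cube $[0,1/(2k)]^{kn}$ lead to the same memory. Their distance is $1/(2k)$, which contradicts (9) and the hypothesis.

**2:** Concatenate $J=\lfloor T/(2n+1)\rfloor$ matrices of the above form, and give $o$ probability $1$ at the remaining positions. No character of $C$ is possible at the first position of a copy, so no match involves two copies. If $p_1,\dots,p_J$ are the match probabilities of the copies, then $1-P=\prod_l(1-p_l)$.

Put $\kappa=6\varepsilon/J$. Since $J\ge T/(2(2n+1))$, the hypothesis gives $\kappa(32n^2)^n\le1/2$. In each copy take $\xi_{1,s}=(16n)^{-s}c_s$ with $c\in[0,1]^n$. For the test $i$ take $\zeta=\kappa\,8^i(2n)^{n+i}$, which is at most $1/2$. By (8), the match probability of the copy is
$$
\kappa\sum_{s=i}^n(s-i+1)\,8^{\,i-s}c_s .
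$$
Since $\sum_{j\ge0}(j+1)8^{-j}=64/49$, it is at most $4\kappa/3$. If $c_i=1$ and $c_i'=0$, the value for $c$ exceeds the value for $c'$ by at least $\kappa(1-15/49)\ge2\kappa/3$.

Assume $h<n$. We build two inputs copy by copy, keeping their memories equal between copies. Given the common memory before a copy, the Borsuk–Ulam theorem provides opposite boundary points $c,c'$ with equal memories after its first $n$ rows. After exchanging them if necessary, there is an $i$ with $c_i=1$ and $c'_i=0$. Use $c$ in the first input, $c'$ in the second, and the test $i$ in both. The remaining rows of the copy agree, so the memories stay equal.

The decoder gives the same answer for both inputs. Telescoping the two products, however, shows
$$
P-P'\ge J\,\frac{2\kappa}{3}\Big(1-\frac{4\kappa}{3}\Big)^{J-1}\ge4\varepsilon(1-8\varepsilon)>2\varepsilon,
$$
because $\varepsilon<1/16$. This is a contradiction. ∎

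**Proof of Remark 13.** Inequality (9) does not use continuity. Take the largest $n$ with $16k(2n+1)^{n+2}\le\varepsilon^{-1/2}$, and let $T=2n+1$. Then $n=(1/2-o(1))\lambda$. By (9), distinct points of the grid with spacing $\sqrt\varepsilon/(2k)$ in $[0,1/(2k)]^{kn}$ lead to distinct memories. The grid has at least $\varepsilon^{-kn/2}$ points, so $\frac{kn}{2}\log_2(1/\varepsilon)=\Omega(k\lambda L)$ bits are needed.

For strict positivity, mix every row with the uniform distribution, using a fixed weight $\omega>0$. The columns of $C$ remain the same for all inputs, and each probability changes by at most $T\omega$. Every contradiction above comes from a gap exceeding $2\varepsilon$ by a fixed positive amount, so it persists for small $\omega$. ∎
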